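# Near-Optimal Distributed Learning with Gradient Quantization and Variance Reduction, With or Without Convex Components

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a strongly convex finite sum with condition number $\kappa$, split among $n$ workers. Each worker holds $m$ smooth components and reaches the server only through an unbiased quantizer with variance parameter $\omega$. For convex components, Horváth et al. (2019) proved that VR-DIANA needs $O((\omega+m+\kappa+\kappa\omega/n)\log(1/\epsilon))$ rounds. We (i) drop all convexity assumptions on the components and the local objectives, and reach accuracy $\epsilon$ in
$$O\Big(4^{\log^*\kappa}\Big(\omega+m+\sqrt\kappa\Big(1+\frac{\omega+m^{3/4}}{n^{1/4}}\Big)\Big)\log\frac1\epsilon\Big)$$
rounds, where $\log^*$ is the iterated logarithm. For convex components, we (ii) obtain $O((\omega+m+\sqrt\kappa(1+(\omega+\sqrt m)/\sqrt n))\log(1/\epsilon))$ rounds, with a further logarithmic saving on large datasets. Finally, we (iii) prove lower bounds for zero-respecting methods. For every batch size, they match the full form of (i) up to $4^{\log^*\kappa}$ and the full form of (ii) up to a universal constant.

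## 1 Introduction

When training data are spread over many machines, an optimization method pays both for local gradients and for messages. We consider the problem
$$\min_{x\in\mathbb R^d}\Big[f(x):=\frac1n\sum_{i=1}^nf_i(x)\Big],\qquad f_i(x):=\frac1m\sum_{j=1}^mf_{ij}(x),\tag{1}$$
where only worker $i$ has access to $f_{i1},\dots,f_{im}$. The components are $L$-smooth, $f$ is $\mu$-strongly convex, and $\kappa:=L/\mu$. No similarity between workers is assumed. We write $x^\star$ for the minimizer and $\delta(x):=f(x)-f(x^\star)$.

### 1.1 Quantized Communication for Finite Sums

Quantization shortens messages at the price of noise. DIANA (Mishchenko et al., 2019) makes this noise vanish by quantizing the difference between a gradient and a learned shift. Horváth et al. (2019) combined such shifts with variance reduction. Their method, VR-DIANA, uses $O(1)$ component gradients and one quantized message per worker and round, and it converges linearly.

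Their main theorem requires convex $f_{ij}$ and strongly convex $f_i$, and its rate is not accelerated. The convexity requirement excludes, for example, the subproblems of shift-and-invert PCA, where only the average is convex (see Allen-Zhu, 2018).

### 1.2 Contributions

**Non-convex components.** We give an accelerated method for (1) that works with every unbiased quantizer and needs convexity of $f$ alone (Theorem 1). Quantization costs $\omega\sqrt\kappa/n^{1/4}$, and this cost is added to the sampling cost. The best previous bound that we know for this setting is linear in $\kappa$.

**Convex components.** In the setting of VR-DIANA, we determine the complexity up to a universal constant, jointly in $n,m,\omega,\kappa,\epsilon$ and the batch size (Theorems 2 and 3).

**Lower bounds.** One family of quadratics covers both settings (Theorem 3). It shows that independent quantizers give a speedup of $n^{1/2}$ with convex components, but only $n^{1/4}$ without them.

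## 2 Related Work

### 2.1 Quantization and Acceleration

ADIANA (Li et al., 2020) accelerates DIANA using full local gradients. For strongly convex $f_i$, He et al. (2023) sharpened its rate to $\omega+\sqrt\kappa(1+\omega/\sqrt n)$ and proved a matching lower bound for linear-span methods. Gao et al. (2025) accelerate error feedback without requiring convex local functions. They treat contractive compressors and stochastic gradients rather than finite sums.

### 2.2 Quantization and Variance Reduction

ECLK (Qian et al., 2021) is an accelerated method for convex components. It sends its snapshot gradients uncompressed, and its rate multiplies $\omega$ by a power of the epoch length. DASHA-PAGE (Tyurin and Richtárik, 2023) separates the costs of quantization and sampling. It covers non-convex components through the Polyak–Łojasiewicz condition, but is not accelerated. Table 1 lists the rates.

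### 2.3 Finite Sums without Quantization

For $N$ components on one machine, Katyusha has rate $N+\sqrt{N\kappa}$ in the convex case, and Katyusha X has rate $N+N^{3/4}\sqrt\kappa$ in general (Allen-Zhu, 2017, 2018). Hannah et al. (2018) found a logarithmic saving for large $N$, with a matching lower bound for oblivious methods in the convex case.

Other lower bounds are due to Woodworth and Srebro (2016) for convex components, Zhou and Gu (2019) under mean-square smoothness, and Peng et al. (2026) under individual smoothness with $\kappa\le\sqrt N$. We prove every term of Theorem 3 in our model. The term for which we claim novelty there is $\omega\sqrt\kappa/n^{1/4}$.

## 3 General Definitions

Norms are Euclidean, $\log$ is the natural logarithm, and $O,\Omega,\Theta$ hide universal constants only. Let $\tau_0=1$ and $\tau_{j+1}=2^{\tau_j}$, and put $\log^*x:=\min\{j:\tau_j\ge x\}$.

**Definition 1 (smoothness and strong convexity).** A function is $L$-smooth if its gradient is $L$-Lipschitz. It is $\mu$-strongly convex if it remains convex after subtracting $\frac\mu2\|\cdot\|^2$.

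**Definition 2 (round).** Fix an integer batch size $b\ge1$. In a round, the server first broadcasts $O(1)$ uncompressed vectors. Each worker then evaluates at most $b$ component gradients and sends at most one quantized vector.

An iteration of VR-DIANA amounts to $O(1)$ rounds with $b=1$.

**Definition 3 (zero-respecting method; cf. Carmon et al., 2020).** A party *knows* a coordinate once it is nonzero in a gradient, broadcast or quantizer output that the party has obtained. A method started at $x^0=0$ is zero-respecting if every query point, quantizer input and broadcast, and the server's final output, is supported on coordinates known to the party that forms it.

Such a method may be randomized and adaptive, and it may take local steps. The class contains all linear-span methods, including ours.

## 4 Quantization Operators

**Definition 4 ($\omega$-quantization).** A random map $Q$ is an $\omega$-quantization if $\mathbb EQ(u)=u$ and $\mathbb E\|Q(u)-u\|^2\le\omega\|u\|^2$ for all $u$. Different calls use independent randomness.

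Put $K:=\lceil1+\omega\rceil$. Our methods use three operations, defined for real $\rho,s>0$.

* **Transmission.** For $\rho\le2$, $\mathrm{Send}_\rho(u)$ is the mean of $\lceil K\rho\rceil$ independent messages $Q(u)$. For $\rho>2$, start from $\hat u=0$, repeat $\hat u\leftarrow\hat u+\mathrm{Send}_2(u-\hat u)$ a total of $\lceil\log_2\rho\rceil$ times, and return $\hat u$. Both the worker and the server know the result. Repeated compression of the residual follows Huang et al. (2022).
* **Local difference.** For $s<m$, $d_i^s(x,y)$ is the mean of $\nabla f_{ij}(x)-\nabla f_{ij}(y)$ over $\lceil s\rceil$ independent uniform indices $j$. For $s\ge m$, it equals $\nabla f_i(x)-\nabla f_i(y)$.
* **Global difference.** $\mathrm{Diff}_{s,\rho}(x,y):=\frac1n\sum_i\mathrm{Send}_\rho(d_i^s(x,y))$.

## 5 Acceleration for Quantized Updates

### 5.1 The main challenge

There are two obstacles. First, a full local gradient takes $m/b$ rounds to compute, whereas a vector takes about $K$ rounds to transmit with constant relative error. A single reference point ties the quantization noise to the slower of these two clocks. We therefore use several reference points, as in nested variance reduction (Zhou et al., 2018). The error made at a reference point then persists for many steps. We absorb it by an extra pull towards a fixed center, a device from gradient sliding (Lan, 2016).

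Second, without convex components, Bregman divergences no longer control the variance, so the negative momentum of Katyusha and ADIANA is not enough. Katyusha X treats an SVRG epoch as one long gradient step and accelerates it, in the spirit of Catalyst (Lin et al., 2015). We show that a damped *accelerated* run of such steps is again such a step. The construction can then be nested, with a separate sample size and message precision at each scale.

### 5.2 Three algorithms

Set $\nu=1/4$ for arbitrary components and $\nu=1/2$ for convex components, and let
$$\chi:=\kappa^{1/(2\nu)},\qquad r:=(nm)^\nu/\sqrt\kappa.$$
If the server holds an estimate $g$ of $\nabla f(y)$, define the tilted objective
$$F_{y,g}(x):=f(x)+\langle g-\nabla f(y),x\rangle.$$
Its gradient is $g+\nabla f(x)-\nabla f(y)$, so it can be minimized using gradient differences only.

**Definition 5 (solver).** A solver maps every $(y,g)$ to a random point $x=\mathrm{Solve}(y,g)$ such that, with $F=F_{y,g}$ and $F^\star=\min F$,
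$$\mathbb E[F(x)-F^\star]\le\tfrac1{16}(F(y)-F^\star).$$

Algorithm 1 supplies a solver with SVRG estimates (Johnson and Zhang, 2013), transmitted through DIANA shifts.

> **Algorithm 1 (outer loop).**
> Set $h_i^0=0$, $P=\lceil\log_2(1+r)\rceil$, $s=2^{P+9}\chi/n$ and $\rho=2^{11}(1+\chi/n)$. For $t=0,1,\dots$:
> 1. If $P$ divides $t$, set $w=x^t$. Each worker computes $\nabla f_i(w)$.
> 2. $h_i^{t+1}=h_i^t+\mathrm{Send}_\rho\big(\nabla f_i(w)+d_i^s(x^t,w)-h_i^t\big)$.
> 3. $x^{t+1}=\mathrm{Solve}\big(x^t,\frac1n\sum_ih_i^{t+1}\big)$.

For $x\ge1$, let $[x]$ be the least number in $\{1,64,64^2,\dots\}$ that is at least $x$. Put $\bar q:=[\sqrt{32\kappa}]$. The *long ladder* is the set consisting of $1$, $\bar q$, and those of the numbers
$$[(nm)^{1/4}],\qquad[n^{1/4}\tau_j]\quad(j\ge0)$$
that are smaller than $\bar q$. The *short ladder* is defined in the same way with $j=0$ only. For either ladder, our solver for arbitrary components returns the first output of $\mathrm{Step}_{\bar q}(y,g)$.

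> **Algorithm 2 ($\mathrm{Step}_q(y,g)$, for $q$ in the ladder).**
> If $q=1$, return $(y-\frac g{2L},\,g)$. Otherwise let $p$ be the predecessor of $q$ in the ladder, and set
> $$k=\frac{4q}p,\quad\gamma=\frac{p^2}{2L},\quad A_t=\frac{\gamma t^2}4,\quad a_t=A_t-A_{t-1},\quad\rho=\frac{2^{12}pq^3}n,\quad x_0=z_0=y.$$
> For $t=1,\dots,k$:
> 1. $y_t=(A_{t-1}x_{t-1}+a_tz_{t-1})/A_t$.
> 2. $(x_t,G_t)=\mathrm{Step}_p\big(y_t,\ g+\mathrm{Diff}_{\rho,\rho}(y_t,y)\big)$.
> 3. $z_t=\big(k(z_{t-1}-a_tG_t)+y\big)/(k+1)$.
>
> Return $\big(x_k,\ A_k^{-1}\sum_ta_tG_t\big)$.

For convex components, two moving reference points replace the recursion.

> **Algorithm 3 ($\mathrm{Solve}(y,g)$ for convex components).**
> Let $J=\lceil\sqrt{\kappa/(nm)}\rceil$. Let $I$ be the least multiple of $JK$ that is at least $2^{17}\max\{\sqrt\kappa,\,K\sqrt{\kappa/n},\,\kappa/(nbJ)\}$. Split the steps $1,\dots,I$ into *blocks* of length $K$ and *epochs* of length $M=I/J$. Set
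> $$\theta=\frac{64}I,\quad\alpha=\frac1{4K},\quad\beta=\frac1{4M},\quad x_0=z_0=v=c=w=y,\quad a_i=\eta_i=0.$$
> For $k=1,\dots,I$:
> 1. If an epoch has just ended, draw $l$ uniformly from it and set $w=x_l$. Each worker computes $a_i=\nabla f_i(w)-\nabla f_i(y)$.
> 2. If a block has just ended, draw $l$ uniformly from it and set $(v,c)=(x_l,z_l)$. Then update $\eta_i\leftarrow\eta_i+\mathrm{Send}_4\big(a_i+d_i^{bK}(v,w)-\eta_i\big)$.
> 3. $y_k=\theta z_{k-1}+\alpha v+\beta w+(1-\theta-\alpha-\beta)x_{k-1}$.
> 4. $g_k=g+\frac1n\sum_i\eta_i+\mathrm{Diff}_{1,1/K}(y_k,v)$.
> 5. $z_k=(Kz_{k-1}+c-K\theta g_k/\mu)/(K+1)$ and $x_k=y_k+\theta(z_k-z_{k-1})$.
>
> Return $\frac1I\sum_{k=1}^Ix_k$.

| Method | Components | Rounds, divided by $\log(1/\epsilon)$ |
|---|---|---|
| VR-DIANA | convex | $\omega+m+\kappa(1+\omega/n)$ |
| ADIANA | convex | $m\big(\omega+\sqrt\kappa(1+\omega/\sqrt n)\big)$ |
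| ECLK, mean epoch length $m$ | convex | $m+\omega\sqrt{m\kappa}$ |
| **Theorem 2** | convex | $\omega+m+\sqrt\kappa\big(1+(\omega+m^{1/2})/n^{1/2}\big)$ |
| DASHA-PAGE | arbitrary | $\omega+m+\kappa\big(1+(\omega+m^{1/2})/n^{1/2}\big)$ |
| **Theorem 1** | arbitrary | $4^{\log^*\kappa}\big[\omega+m+\sqrt\kappa\big(1+(\omega+m^{3/4})/n^{1/4}\big)\big]$ |

*Table 1. Upper bounds for $b=1$ and $\omega\ge1$, with all smoothness constants equal to $L$. ADIANA is charged $m$ rounds per full local gradient. Our logarithmic saving in the term $m$ is omitted.*

## 6 Convergence of Algorithm 1

**Assumption 1.** Each $f_{ij}$ is $L$-smooth, and $f$ is $\mu$-strongly convex with $\mu>0$.

**Assumption 2.** Each $f_{ij}$ is convex.

We measure the initial error by
$$\Delta:=\delta(x^0)+\frac{\zeta^2}{\mu(n+\chi)},\qquad\zeta^2:=\frac1n\sum_i\|\nabla f_i(x^\star)\|^2.$$
The second term is the error of the initial shifts. A random point $\hat x$ is an *$\epsilon$-solution* if $\mathbb E\delta(\hat x)\le\epsilon\Delta$. For $0<\epsilon\le1/2$, define
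$$\mathcal S_\nu:=\omega+\sqrt\kappa\Big(1+\frac\omega{n^\nu}+\frac{m^{1-\nu}}{b\,n^\nu}\Big),\qquad\mathcal T_\nu:=\frac mb+\Big(\mathcal S_\nu+\frac{m/b}{\log(2+r)}\Big)\log\frac1\epsilon.$$

### 6.1 Arbitrary smooth components

**Theorem 1.** Let Assumption 1 hold, let $\nu=1/4$, and let $Q$ be any $\omega$-quantization. Algorithm 1, with the solver of Algorithm 2, finds an $\epsilon$-solution in

* (a) $O(4^{\log^*\kappa}\,\mathcal T_{1/4})$ rounds with the long ladder;
* (b) $O\big(\mathcal T_{1/4}+(1+\omega)\,n^{-1/4}\sqrt\kappa\,\log(2+\kappa^2/n)\log\frac1\epsilon\big)$ rounds with the short ladder.

Note that $\log^*\kappa\le5$ for all $\kappa\le2^{65536}$. The proof uses smoothness of the components only in the mean-square form given by the first inequality of (2) below.

### 6.2 Convex components

**Theorem 2.** Let Assumptions 1 and 2 hold, let $\nu=1/2$, and let $Q$ be any $\omega$-quantization. Algorithm 1, with the solver of Algorithm 3, finds an $\epsilon$-solution in $O(\mathcal T_{1/2})$ rounds.

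We have $\omega\sqrt{\kappa/n}\le\omega+\kappa\omega/n$ and $\sqrt{\kappa m/n}\le m+\kappa$. So, up to a constant, this rate is never worse than that of VR-DIANA.

**Remark 1.** Horváth et al. (2019) bound $\mathbb E\|\hat x-x^\star\|^2$ relative to the initial value $\psi^0$ of their Lyapunov function. With zero initial shifts, $\psi^0=\Omega(\|x^0-x^\star\|^2+\zeta^2/(nL^2))$. An $\epsilon$-solution therefore satisfies $\mathbb E\|\hat x-x^\star\|^2=O(\kappa^2\epsilon\,\psi^0)$, and the change of criterion affects only the argument of the logarithm.

### 6.3 Lower bounds

**Theorem 3.** Let $n\ge2$, $\kappa\ge2$ and $\epsilon\le10^{-4}$. Suppose that a zero-respecting method finds an $\epsilon$-solution in $T$ rounds in every dimension, for every $\omega$-quantization, and for every problem satisfying Assumption 1 (case $\nu=1/4$) or Assumptions 1 and 2 (case $\nu=1/2$). Then $T=\Omega(\mathcal T_\nu)$.

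For $\nu=1/2$, the hard instances have $\mu$-strongly convex components, so they satisfy the assumptions of VR-DIANA.

**Corollary 1.** If in addition $\kappa\ge(nm)^{2\nu}$, the optimal number of rounds for zero-respecting methods is
$$\sqrt\kappa\,\Big(1+\frac{\omega+m^{1-\nu}/b}{n^\nu}\Big)\log\frac1\epsilon,$$
up to a constant for $\nu=1/2$ and up to a factor $O(4^{\log^*\kappa})$ for $\nu=1/4$.

Indeed, here $r\le1$, so the remaining terms of $\mathcal T_\nu$ are dominated. In this regime, and up to the stated factors, quantization is free precisely when $\omega=O(n^\nu+m^{1-\nu}/b)$.

## 7 Conclusion

Quantized variance reduction can be accelerated when only the average objective is convex. The costs of quantization and sampling add, and convexity of the components changes a single exponent in the optimal rate.

We have not closed the gap $4^{\log^*\kappa}$ for non-convex components. The lower bounds concern zero-respecting methods, high dimension and the worst admissible quantizer. Our constants are large, and we make no claim about practical performance.

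## Appendix A. Basic Identities and Inequalities

Let $V_i(x,y):=\frac1m\sum_j\|\nabla f_{ij}(x)-\nabla f_{ij}(y)\|^2$ and $V:=\frac1n\sum_iV_i$. Then
$$V(x,y)\le L^2\|x-y\|^2,\quad V(x,y)\le2V(x,z)+2V(z,y),\quad\|\nabla f_i(x)-\nabla f_i(y)\|^2\le V_i(x,y).\tag2$$
Under Assumption 2, we may average the cocoercivity inequality (Nesterov, 2004, Theorem 2.1.5) over the components. For every $F$ that differs from $f$ by a linear function, this gives
$$F(y)+\langle\nabla F(y),x-y\rangle\le F(x)-\tfrac1{2L}V(x,y).\tag3$$
In both settings,
$$V(x,x^\star)\le2\mu\chi\,\delta(x).\tag4$$
For $\nu=1/2$ this follows from (3). For $\nu=1/4$ it follows from (2) and $\frac\mu2\|x-x^\star\|^2\le\delta(x)$.

All iterates have finite second moments, because the gradients are Lipschitz and $Q$ has bounded relative variance.

**Lemma 1.** $\mathrm{Send}_\rho(u)$ has mean $u$ and variance at most $\|u\|^2/\rho$. Computing $d_i^s$ and making one call to $\mathrm{Send}_\rho$ take
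$$O\big(1+\min\{s,m\}/b+K\log(1+\rho)\big)\quad\text{rounds}.\tag5$$

*Proof.* For $\rho\le2$, the variance is at most $\omega\|u\|^2/(K\rho)$, and $\lceil K\rho\rceil\le1+2K\log(1+\rho)$. For $\rho>2$, each repetition takes $2K$ rounds. It leaves a residual with conditional mean zero and at most half the previous second moment. Finally, $d_i^s$ needs at most $2\min\{\lceil s\rceil,m\}$ gradients. ∎

**Lemma 2.** Fix $x,y,a_i,h_i$, and let
$$u_i=a_i+\nabla f_i(x)-\nabla f_i(y),\qquad h_i^+=h_i+\mathrm{Send}_\rho(a_i+d_i^s(x,y)-h_i).$$
The errors $h_i^+-u_i$ are independent and have mean zero, and
$$\frac1n\sum_i\mathbb E\|h_i^+-u_i\|^2\le\Big(1+\frac1\rho\Big)\frac{V(x,y)}s+\frac1{\rho n}\sum_i\|u_i-h_i\|^2.$$
Moreover, $\mathrm{Diff}_{s,\rho}(x,y)$ has mean $\nabla f(x)-\nabla f(y)$ and variance at most $\frac1n(\frac1s+\frac1\rho)V(x,y)$.

*Proof.* The vector $\hat u_i=a_i+d_i^s(x,y)$ has mean $u_i$ and variance at most $V_i/s$. Conditioning on it, Lemma 1 gives
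$$\mathbb E\|h_i^+-u_i\|^2\le V_i/s+\mathbb E\|\hat u_i-h_i\|^2/\rho.$$
For the first bound, use $\mathbb E\|\hat u_i-h_i\|^2\le V_i/s+\|u_i-h_i\|^2$. For the second, take $a_i=h_i=0$, and use $\mathbb E\|d_i^s\|^2\le V_i$ and independence across workers. ∎

## Appendix B. The Outer Loop

**Lemma 3.** If $x=\mathrm{Solve}(y,g)$ and $\xi=g-\nabla f(y)$, then $\mathbb E\delta(x)\le\frac14\delta(y)+\frac3\mu\|\xi\|^2$.

*Proof.* Let $F=f+\langle\xi,\cdot\rangle$. By Young's inequality,
$$\delta(x)\le F(x)-F^\star-\langle\xi,x-x^\star\rangle\le F(x)-F^\star+\frac{\|\xi\|^2}\mu+\frac\mu4\|x-x^\star\|^2.$$
The last term is at most $\delta(x)/2$, so $\delta(x)\le2(F(x)-F^\star)+2\|\xi\|^2/\mu$. Exchanging the roles of $f$ and $F$ gives $F(y)-F^\star\le2\delta(y)+2\|\xi\|^2/\mu$. Combine these two bounds with Definition 5. ∎

**Lemma 4.** With a solver that takes at most $R$ rounds, Algorithm 1 finds an $\epsilon$-solution in $O(\mathcal T_\nu+R\log(1/\epsilon))$ rounds.

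*Proof.* Put $\delta_t=\mathbb E\delta(x^t)$ and
$$H_t=\frac1n\sum_i\mathbb E\|h_i^t-\nabla f_i(x^\star)\|^2,\quad e_t=\frac1n\sum_i\mathbb E\|h_i^{t+1}-\nabla f_i(x^t)\|^2,\quad\Psi_t=\delta_t+\frac{H_t}{16\mu(n+\chi)}.$$
By Lemma 2, the estimate passed to the solver has mean squared error $e_t/n$. Lemma 3 then gives $\delta_{t+1}\le\frac14\delta_t+\frac{3e_t}{\mu n}$. The bias–variance decomposition and (4) give $H_{t+1}\le e_t+2\mu\chi\delta_t$. Hence
$$\Psi_{t+1}\le\tfrac38\delta_t+\frac{4e_t}{\mu n}.$$
Let $t'=P\lfloor t/P\rfloor$, so that $w=x^{t'}$. By Lemma 2, (2) and (4),
$$e_t\le\frac{8\mu\chi}s(\delta_t+\delta_{t'})+\frac{2H_t+4\mu\chi\delta_t}\rho\le\frac{8\mu\chi}s(\Psi_t+\Psi_{t'})+\frac{32\mu(n+\chi)}\rho\Psi_t.$$
Substituting $s$ and $\rho$,
$$\Psi_{t+1}\le\big(\tfrac38+\tfrac1{16}+2^{-P-4}\big)\Psi_t+2^{-P-4}\Psi_{t'}\le\tfrac12\Psi_t+2^{-P-4}\Psi_{t'}.$$
For $1\le l\le P$, this yields $\Psi_{t'+l}\le(2^{-l}+2^{-P-3})\Psi_{t'}\le(9/16)^l\Psi_{t'}$. Thus $\delta_t\le(9/16)^t\Delta$, and $t=O(\log(1/\epsilon))$ iterations suffice.

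It remains to count rounds. The full gradients cost $\lceil m/b\rceil\lceil t/P\rceil$ rounds in total.

For sampling, we claim that $\min\{s,m\}\le2^{12}m/P$. If $r\le1$, this holds because $P=1$. If $r>1$, then $2^P\le4r$ and $P\le2r$, while $\chi/n=mr^{-1/\nu}\le m/r^2$. So $s\le2^{11}m/r\le2^{12}m/P$.

For transmission, $K\log(1+\rho)=O(K(1+(\chi/n)^\nu))=O(\mathcal S_\nu)$. Since $P\ge\frac12\log(2+r)$, the lemma follows from (5). ∎

## Appendix C. Arbitrary Smooth Components, Proof of Theorem 1

**Lemma 5.** Let $q$ be in the ladder and $\gamma_q=q^2/(2L)$. For all $y,g,u$, the output $(x,G)$ of $\mathrm{Step}_q(y,g)$ satisfies, with $F=F_{y,g}$,
$$\mathbb E\Big[F(x)+\langle G,u-y\rangle+\frac{\gamma_q}2\|G\|^2+\frac{\|x-y\|^2}{64\gamma_q}\Big]\le F(u).\tag6$$

*Proof.* For $q=1$, smoothness gives $F(x)\le F(y)-\frac34\gamma_1\|g\|^2$, and convexity gives $F(y)+\langle g,u-y\rangle\le F(u)$. Since $\frac12+\frac1{64}\le\frac34$, (6) holds.

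Now assume (6) for the predecessor $p$ of $q$. Translate so that $y=0$. Note that $k\ge256$, $A:=A_k=4\gamma_q$, $a_t^2\le\gamma A_t$ and $ka_k\le2A$.

*One inner step.* Write $g+\mathrm{Diff}_{\rho,\rho}(y_t,0)=\nabla F(y_t)+\xi_t$. By Lemma 2 and (2), $\xi_t$ has conditional mean zero, and
$$\mathbb E\|\xi_t\|^2\le\frac{2L^2}{n\rho}\mathbb E\|y_t\|^2=\frac{\mathbb E\|y_t\|^2}{128\gamma^2k^3}.$$
The inner call works with the objective $F+\langle\xi_t,\cdot\rangle$. Conditionally on its input and the past, apply (6) at
$$u_t=\frac{A_{t-1}x_{t-1}+a_tu}{A_t}=y_t+\frac{a_t}{A_t}(u-z_{t-1}).$$
Both $u_t$ and $y_t$ are determined before $\xi_t$ is drawn. Therefore
$$\mathbb E\langle\xi_t,x_t-u_t\rangle=\mathbb E\langle\xi_t,x_t-y_t\rangle\ge-\frac{\mathbb E\|x_t-y_t\|^2}{128\gamma}-32\gamma\,\mathbb E\|\xi_t\|^2.$$
Multiply by $A_t$ and bound $F(u_t)$ by convexity to get
$$\begin{aligned}&\mathbb E\big[A_tF(x_t)-A_{t-1}F(x_{t-1})+a_t\langle G_t,u\rangle-a_tF(u)\big]\\&\quad\le\mathbb E\Big[a_t\langle G_t,z_{t-1}\rangle-\frac{a_t^2}2\|G_t\|^2-\frac{A_t\|x_t-y_t\|^2}{128\gamma}+\frac{A_t\|y_t\|^2}{4\gamma k^3}\Big].\end{aligned}$$

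*Summation.* Since $z_{t-1}-a_tG_t=(1+\frac1k)z_t$, the first two terms on the right add up to $\frac12\|z_{t-1}\|^2-\frac12(1+\frac1k)^2\|z_t\|^2$. Define
$$Z=\frac12\|z_k\|^2+\frac1k\sum_{t=1}^k\|z_t\|^2,\qquad W=\frac1\gamma\sum_{t=1}^kA_t\|x_t-y_t\|^2,\qquad U=Z+\frac W{128}.$$
Summing over $t$ gives
$$A\,\mathbb E\big[F(x_k)+\langle G,u\rangle-F(u)\big]\le\mathbb E\Big[-U+\frac1{4\gamma k^3}\sum_tA_t\|y_t\|^2\Big].\tag7$$

*The quantity $U$ controls the trajectory.* By the definition of $y_t$,
$$A_tx_t=\sum_{j\le t}a_jz_{j-1}+\sum_{j\le t}A_j(x_j-y_j).$$
The same formula holds for $A_ty_t$, without the last summand of the second sum. By Cauchy–Schwarz, the first sum has squared norm at most $A_ta_kkZ\le2A_tAZ$. The second, with or without its last summand, has squared norm at most $kA_t\gamma W=4A_tAW/k\le A_tAW/64$. Hence
$$A_t\|x_t\|^2\le4AU,\qquad A_t\|y_t\|^2\le4AU.$$
It follows that the last term in (7) is at most $AU/(\gamma k^2)=U/4$, and that
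$$\frac{A\|x_k\|^2}{64\gamma_q}=\frac{\|x_k\|^2}{16}\le\frac U4.$$
Finally, $AG=-z_k-\frac1k\sum_tz_t$, so $A^2\|G\|^2\le3Z$ by Cauchy–Schwarz. Thus $A\frac{\gamma_q}2\|G\|^2\le\frac38U$. Since $\frac14+\frac14+\frac38<1$, (7) implies (6). ∎

**Lemma 6.** $\mathrm{Step}_{\bar q}$ takes $O(4^{\log^*\kappa}\mathcal S_{1/4})$ rounds with the long ladder. With the short ladder it takes $O(\mathcal S_{1/4}+Kn^{-1/4}\sqrt\kappa\log(2+\kappa^2/n))$ rounds.

*Proof.* Let $R(q)$ be the cost of $\mathrm{Step}_q$, so $R(1)=0$. For consecutive elements $p<q$ of the ladder, (5) gives
$$\frac{R(q)}q\le4\,\frac{R(p)}p+O\Big(1+\frac{\min\{m,\rho\}}{bp}+\frac{K\log(1+\rho)}p\Big),\qquad\frac\rho p=\frac{2^{12}q^3}n.\tag8$$

*Sampling.* Either $q\le[(nm)^{1/4}]$ or $p\ge(nm)^{1/4}$. In both cases $\min\{m,\rho\}/p=O(m^{3/4}n^{-1/4})$.

*Transmission.* If $q\le[n^{1/4}]$, then $\log(1+\rho)/p\le\rho/p=O(n^{-1/4})$. Suppose instead that $q>[n^{1/4}]$.

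* For the long ladder, let $j\ge1$ be minimal with $q\le[n^{1/4}\tau_j]$. Then $p\ge n^{1/4}\tau_{j-1}$ and $\rho\le2^{36}\tau_j^4$. So $\log(1+\rho)=O(\tau_{j-1})$, and again $\log(1+\rho)/p=O(n^{-1/4})$.
* For the short ladder, $p\ge n^{1/4}$ and $\rho=O(\kappa^2/n)$. So $\log(1+\rho)/p=O(n^{-1/4}\log(2+\kappa^2/n))$.

The long ladder has at most $\log^*\kappa+O(1)$ elements, and the short one has at most four. Unroll (8) and use $\bar q=O(\sqrt\kappa)$. ∎

*Proof of Theorem 1.* Apply (6) with $q=\bar q$ and $u=x_F$, the minimizer of $F$. We have
$$\langle G,x_F-y\rangle+\frac{\gamma_{\bar q}}2\|G\|^2\ge-\frac{\|x_F-y\|^2}{2\gamma_{\bar q}}\qquad\text{and}\qquad\gamma_{\bar q}\ge\frac{16}\mu.$$
Therefore $\mathbb E[F(x)-F^\star]\le\frac\mu{32}\|y-x_F\|^2\le\frac1{16}(F(y)-F^\star)$, so $\mathrm{Step}_{\bar q}$ defines a solver. Lemmas 4 and 6 complete the proof. ∎

## Appendix D. Convex Components, Proof of Theorem 2

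Fix the input $(y,g)$ of Algorithm 3. Let $F=F_{y,g}$ have minimizer $x_F$, and put $\phi=F-F^\star$. In sums over $k=1,\dots,I$, the symbols $v,c,w,\eta_i$ denote the values used in step $k$. Write
$$g_k=\nabla F(y_k)+\xi_k+\varepsilon_k,\qquad\xi_k=\frac1n\sum_i\big(\eta_i-\nabla f_i(v)+\nabla f_i(y)\big).$$
The error $\xi_k$ is constant on each block. By Lemma 2, it has mean zero given everything that precedes the block's update of the $\eta_i$, including $c$. The error $\varepsilon_k$ has mean zero given everything that precedes the call to $\mathrm{Diff}$. Define
$$X=\sum_k\mathbb EV(y_k,v),\qquad Y=\sum_k\mathbb EV(y_k,w),\qquad Z=\sum_k\mathbb E\|z_k-z_{k-1}\|^2.$$

**Lemma 7.** We have
$$\sum_k\mathbb E\|\varepsilon_k\|^2\le\frac{2K}nX,\qquad\sum_k\mathbb E\|\xi_k\|^2\le\frac1n\Big(7X+\frac{5Y}{bK}+2L^2\theta^2Z\Big).$$

*Proof.* The first bound is Lemma 2 with $s=1$ and $\rho=1/K$.

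For the second, let $v_t,w_t$ be the reference points in block $t$. Let $E_t$ be the value of $\frac1n\sum_i\mathbb E\|\eta_i-\nabla f_i(v_t)+\nabla f_i(y)\|^2$ in that block. Then $E_1=0$, and conditional independence gives $\sum_k\mathbb E\|\xi_k\|^2=\frac Kn\sum_tE_t$. For $t\ge2$, Lemma 2 and (2) give
$$E_t\le\frac5{4bK}\mathbb EV(v_t,w_t)+\frac12\mathbb EV(v_t,v_{t-1})+\frac12E_{t-1}.$$
Hence
$$\sum_tE_t\le\frac5{2bK}\sum_t\mathbb EV(v_t,w_t)+\sum_{t\ge2}\mathbb EV(v_t,v_{t-1}).$$
Using each $y_k$ as the intermediate point in (2) shows that $K\sum_t\mathbb EV(v_t,w_t)\le2X+2Y$. Next, $v_t$ is a uniformly chosen $x_k$ from block $t-1$, and $x_k-y_k=\theta(z_k-z_{k-1})$. So
$$K\sum_{t\ge2}\mathbb EV(v_t,v_{t-1})\le\sum_k\mathbb EV(x_k,v)\le2X+2L^2\theta^2Z.$$
Combine these bounds, using $bK\ge1$. ∎

**Lemma 8.** Algorithm 3 is a solver.

*Proof.* We have $x_k=\theta z_k+\alpha v+\beta w+(1-\theta-\alpha-\beta)x_{k-1}$, and the four weights are nonnegative. Smoothness at $y_k$ and (3) give
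$$\begin{aligned}\phi(x_k)\le{}&(1-\theta-\alpha-\beta)\phi(x_{k-1})+\alpha\phi(v)+\beta\phi(w)-\frac\alpha{2L}V(y_k,v)-\frac\beta{2L}V(y_k,w)\\&+\theta\langle g_k-\xi_k-\varepsilon_k,\,z_k-x_F\rangle+\frac{L\theta^2}2\|z_k-z_{k-1}\|^2.\end{aligned}\tag9$$
The update of $z_k$ says that $\theta g_k=\mu(z_{k-1}-z_k)+\frac\mu K(c-z_k)$. Therefore
$$\begin{aligned}\theta\langle g_k,z_k-x_F\rangle={}&\frac\mu2\big(\|z_{k-1}-x_F\|^2-\|z_k-x_F\|^2-\|z_k-z_{k-1}\|^2\big)\\&+\frac\mu{2K}\big(\|c-x_F\|^2-\|z_k-x_F\|^2-\|z_k-c\|^2\big).\end{aligned}$$
In expectation, $x_F$ may be replaced by $z_{k-1}$ in the product with $\varepsilon_k$, and by $c$ in the product with $\xi_k$. Young's inequality then gives
$$-\theta\,\mathbb E\langle\varepsilon_k+\xi_k,z_k-x_F\rangle\le\mathbb E\Big[\frac{\theta^2}\mu\|\varepsilon_k\|^2+\frac\mu4\|z_k-z_{k-1}\|^2+\frac{K\theta^2}{2\mu}\|\xi_k\|^2+\frac\mu{2K}\|z_k-c\|^2\Big].$$
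Let $\Sigma=\sum_k\mathbb E\phi(x_k)$. The uniform choices of $v$, $w$ and $c$ imply
$$\sum_k\mathbb E\phi(v)\le K\phi(y)+\Sigma,\qquad\sum_k\mathbb E\phi(w)\le M\phi(y)+\Sigma,$$
$$\sum_k\mathbb E\|c-x_F\|^2\le K\|y-x_F\|^2+\sum_k\mathbb E\|z_k-x_F\|^2.$$
Sum (9) over $k$ and apply Lemma 7:
$$\begin{aligned}\theta\Sigma\le{}&\frac32\phi(y)+\mu\|y-x_F\|^2+\frac X{8KL}\Big(\frac{44K^2\kappa\theta^2}n-1\Big)\\&+\frac Y{8ML}\Big(\frac{20M\kappa\theta^2}{nb}-1\Big)+\mu Z\Big(\frac{\kappa\theta^2}2+\frac{K\kappa^2\theta^4}n-\frac14\Big).\end{aligned}$$
The choice of $I$ ensures $\kappa\theta^2\le2^{-22}$, $K^2\kappa\theta^2/n\le2^{-22}$ and $M\kappa\theta^2\le nb/32$. So all three brackets are negative. Since $\mu\|y-x_F\|^2\le2\phi(y)$ and $\theta I=64$, we obtain $\Sigma/I\le\frac7{128}\phi(y)\le\frac1{16}\phi(y)$. Jensen's inequality finishes the proof. ∎

*Proof of Theorem 2.* In Algorithm 3, each step costs $O(1)$ rounds and each block update costs $O(K)$ rounds. Each of the $J-1$ epoch updates costs $O(1+m/b)$ rounds. The total is $O(I+(J-1)m/b)$. Now
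$$JK\le K+K\sqrt{\kappa/n},\qquad\max\Big\{\frac\kappa{nbJ},\ \frac{(J-1)m}b\Big\}\le\frac1b\sqrt{\frac{\kappa m}n}.$$
So the solver takes $O(\mathcal S_{1/2})$ rounds, and Lemmas 4 and 8 apply. ∎

## Appendix E. Lower Bounds, Proof of Theorem 3

Fix a method as in Theorem 3. Following Huang et al. (2022) and He et al. (2023), we use a quantizer that loses information at random. The *erasure quantizer* returns $u/p$ with probability $p=1/(1+\omega)$, and $0$ otherwise. Both it and the identity are $\omega$-quantizations.

**Lemma 9.** $T=\Omega(1+m/b+\omega\log(1/\epsilon))$.

*Proof.* Take $f_{ij}(x)=\frac\mu2\|x\|^2-x_{ij}$ on $\mathbb R^{nm}$, with the erasure quantizer. All coordinates of $x^\star$ equal $1/(\mu nm)$. Also $\delta(0)=1/(2\mu nm)$ and $\zeta^2\le1/m$, so $\Delta\le3\delta(0)$.

The server knows coordinate $(i,j)$ only if $f_{ij}$ has been queried and some message of worker $i$ has not been erased. Hence
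$$\max\{1-Tb/m,\ (1-p)^T\}\le3\epsilon.$$
The first term gives $T\ge m/(2b)$, and in particular $T\ge1$. For $\omega>0$, the second gives $T\ge\omega\log(1/(3\epsilon))$, because $1-p\ge e^{-1/\omega}$. ∎

**The tree instance.** We spread the chain quadratic of Nesterov (2004) over a tree. Coordinates are indexed by the words $\sigma$ of length at most $D$ over an alphabet of $N\ge2$ letters, and $\varnothing$ is the empty word. Put
$$\Phi(x)=\sum_{|\sigma|<D}\sum_a\big(x_{\sigma a}-x_\sigma/\sqrt N\big)^2.$$
Let $c_\sigma=\mathbf 1[\sigma\ne\varnothing]+\mathbf 1[|\sigma|<D]$. For each letter $a$, define
$$\Phi_a(x)=\begin{cases}N\sum_{|\sigma|<D}\big(x_{\sigma a}-x_\sigma/\sqrt N\big)^2,&\nu=1/2,\\\sum_\sigma c_\sigma x_\sigma^2-2\sqrt N\sum_{|\sigma|<D}x_{\sigma a}x_\sigma,&\nu=1/4.\end{cases}$$
In both cases $\frac1N\sum_a\Phi_a=\Phi\ge0$ and $|\Phi_a(x)|\le4N^{2\nu}\|x\|^2$. A component with label $a$ is
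$$f_{ij}(x)=\frac{L-\mu}{8N^{2\nu}}\Phi_a(x)+\frac\mu2\|x\|^2-\lambda x_\varnothing,$$
where $\lambda$ is chosen below. An unlabeled component lacks the first term. All components are $L$-smooth, and for $\nu=1/2$ they are $\mu$-strongly convex. We use three labelings.

* **(A)** $N=2$. Each letter labels all components of $\lfloor n/2\rfloor$ workers, as in the two-group construction of Arjevani and Shamir (2015). The quantizer is the identity.
* **(B)** $N=n$. The components of worker $i$ have label $i$. We use the erasure quantizer.
* **(C)** $N=nm$. Each component has its own letter. The quantizer is the identity.

At least two thirds of the components are labeled, and $\kappa\ge2$. Thus
$$f=\frac\Lambda2\Phi+\frac\mu2\|\cdot\|^2-\lambda x_\varnothing\qquad\text{with}\qquad\Lambda\ge\frac L{12N^{2\nu}}.$$

**Lemma 10.** Let $t_0=4T$ in case (A) and $t_0=\lceil4T/(1+\omega)\rceil$ in case (B). In case (C), assume $m\ge12b$ and let $t_0=\lceil12Tb/m\rceil$. For $t_0\le t\le D$, after $T$ rounds the server knows, in expectation, at most half of the words of length $t$.

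*Proof.* Let $S\ni\varnothing$ be closed under taking prefixes, and let $x$ be supported on $S$. Then the gradient at $x$ of a component with label $a$ is supported on $S\cup Sa$. For an unlabeled component it is supported on $S$. We write $B^*$ for the set of all words over a set $B$ of letters.

*Cases (A) and (B).* In case (B), call letter $i$ *active* in a round if the quantizer of worker $i$ does not erase in that round. In case (A), call both letters always active, and set $p=1$. Define
$$S_0=\{\varnothing\},\qquad S_l=S_{l-1}\cup\bigcup_{a\text{ active in round }l}S_{l-1}\{a\}^*.$$
These sets are prefix-closed. By induction, during round $l$ a worker with label $a$ knows only words in $S_{l-1}\{a\}^*$, and after that round the server knows only words in $S_l$.

Draw an independent, uniformly random infinite word, and cut it into maximal runs of equal letters. The runs have mean length $N/(N-1)\le2$. The longest prefix of this word that lies in $S_l$ gains one run in round $l$ if the next letter is active, and is unchanged otherwise.

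Given the word, the number of runs gained in $T$ rounds is therefore binomial with parameters $T$ and $p$. So the longest prefix in $S_T$ has expected length at most $2pT$. By Markov's inequality, its length is at least $t$ with probability at most $2pT/t\le1/2$. This probability is the expected fraction of the words of length $t$ that lie in $S_T$.

*Case (C).* Let $B_l$ be the set of letters queried in round $l$, so $|B_l|\le nb$. Every known word lies in $B_1^*\cdots B_T^*$. The fraction of the words of length $t$ in this set is at most
$$\binom{t+T}t\Big(\frac bm\Big)^t\le\Big(e\Big(\frac bm+\frac{Tb}{tm}\Big)\Big)^t\le\Big(\frac e6\Big)^t\le\frac12.\qquad∎$$

**Lemma 11.** In each case of Lemma 10,
$$t_0\ge\frac{\log(1/\epsilon)}{28\log(1+N^\nu/\sqrt\kappa)}.$$

*Proof.* Let $q\in(0,1)$ solve $\Lambda(1-q)^2=\mu q$. Then $q^{-1/2}-q^{1/2}=\sqrt{\mu/\Lambda}$, and so
$$\log(1/q)\le2\log\big(1+\sqrt{12}\,N^\nu/\sqrt\kappa\big)\le7\log(1+N^\nu/\sqrt\kappa).\tag{10}$$
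Choose $D\ge t_0$ with $q^{2(D-t_0+1)}\le1/2$. Put $y_t=q^t+q^{2D+1-t}$ and $\lambda=\Lambda(y_0-y_1)+\mu y_0$. Then $y_{D+1}=y_D$, and
$$\Lambda(2y_t-y_{t-1}-y_{t+1})+\mu y_t=0\qquad(1\le t\le D).$$
Together with the definition of $\lambda$, these equations say that $\nabla f$ vanishes at the point $x^\star_\sigma=N^{-|\sigma|/2}y_{|\sigma|}$. Adding them up gives $\lambda=\mu\sum_{t=0}^Dy_t\le\mu/(1-q)$. Hence $\delta(0)=\lambda y_0/2\le\mu/(1-q)$.

The vectors $\nabla f_i(0)$ are all equal, and the vectors $\nabla f_i(x^\star)$ average to zero. So $\zeta^2\le V(0,x^\star)$, and (4) gives $\Delta\le3\delta(0)$.

The output $\hat x$ vanishes on the coordinates that the server does not know. By Lemma 10,
$$3\epsilon\,\delta(0)\ge\frac\mu2\mathbb E\|\hat x-x^\star\|^2\ge\frac\mu4\sum_{t=t_0}^Dq^{2t}\ge\frac{\mu q^{2t_0}}{16(1-q)}\ge\frac{q^{2t_0}}{16}\delta(0).$$
Thus $q^{2t_0}\le48\epsilon\le\sqrt\epsilon$, and (10) gives the claim. ∎

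*Proof of Theorem 3.* Apply Lemma 11 together with $\log(1+x)\le x$. Case (A) gives $T=\Omega(\sqrt\kappa\log(1/\epsilon))$. Case (B) gives
$$4T+1+\omega\ge\frac{(1+\omega)\sqrt\kappa}{28\,n^\nu}\log\frac1\epsilon.$$
For $m\ge12b$, case (C) gives
$$12T+\frac mb\ge\frac{m/b}{28\log(1+r)}\log\frac1\epsilon.$$
By Lemma 9, both left-hand sides are $O(T)$. For $m<12b$, we have $\frac{m/b}{\log(1+r)}\le24\sqrt\kappa$, so case (A) already gives $T=\Omega\big(\frac{m/b}{\log(1+r)}\log\frac1\epsilon\big)$. Finally,
$$\frac{\sqrt\kappa\,m^{1-\nu}}{b\,n^\nu}+\frac{m/b}{\log(2+r)}=\frac mb\Big(\frac1r+\frac1{\log(2+r)}\Big)\le\frac{2m/b}{\log(1+r)}.$$
Together with Lemma 9, this shows that every term of $\mathcal T_\nu$ is $O(T)$. ∎
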